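# Characterization of Consistent Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract properties of clustering functions should tell a user which algorithms remain once the requirements of a task are stated. Ackerman, Ben-David and Loker showed that the hierarchical functions satisfying locality, outer consistency and extended richness are the linkage-based ones. They also defined a fifth property, inner consistency, which plays no part in their theorem. We ask which functions remain when inner consistency takes the place of locality.

The answer is governed by divisibility. Up to tie-breaking, these functions run single linkage with a penalty that depends only on the number of clusters and on the greatest common divisor of their sizes. We determine exactly which penalties occur. In particular, single linkage is the only such function on $n\ge2$ points if and only if $n$ is prime.

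It also follows that each of these functions optimizes a spanning forest objective at every level, and that single linkage is the only inner-consistent linkage-based function.

## 1 Introduction

A user who does not know the number of clusters in advance may ask for a clustering into $k$ parts for every $k$, and may want these clusterings to be nested. The same user may want each of them to survive when its clusters are made tighter or are moved apart. These are the requirements that the clustering function be hierarchical, inner consistent and outer consistent.

Ackerman, Ben-David and Loker [2] formalized all three. Their characterization of linkage-based clustering uses the first and the third, together with locality and a form of richness. They remark that average linkage and complete linkage fail the second. This leaves open what is available to a user who insists on inner consistency and is prepared to give up locality for it.

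One might expect single linkage to be the only option, but it is not. On the points $0,1,4,6$ of the real line, single linkage merges $0$ with $1$ and then $4$ with $6$. Suppose that a merge creating two clusters of equal size is charged twice its length. The 2-clustering then becomes $\{0,1,4\},\{6\}$, and the resulting function on four points has all the requested properties. On five points, no such modification exists. On six points there are three penalties to choose, subject to two constraints.

In this paper we describe all such functions, for every number of points. We call them *arithmetic linkage* functions. None of the properties mentions cluster sizes, shortest edges or an objective function, yet all three appear in the description.

## 2 Previous Work

Kleinberg [8] proved that scale invariance, richness and consistency are incompatible when the function chooses the number of clusters. When $k$ is part of the input they are compatible, and Bosagh Zadeh and Ben-David [3] characterized single linkage by adding two assumptions: the output depends only on the order of the distances, and only on the minimum spanning tree. We make neither assumption. Jardine and Sibson [7] and Carlsson and Mémoli [4] characterize single linkage among methods that output numerical merge heights. Ackerman and Ben-David [1] carry the theorem of [2] over to dendrograms.

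The closest recent work is by Kuroda, Dreveton, Grossglauser and Thiran [9]. They construct uncountably many methods satisfying versions of Kleinberg's axioms when the output is a tree, and they show that five classical linkage rules violate those axioms. Their trees need not contain a $k$-clustering for every $k$, and their consistency axiom applies to every partition in the tree. We work in the setting of [2], where there is one output for each $k$. To our knowledge, neither the functions described here nor a classification in this setting has appeared before.

Two tools come from elsewhere. Lemma 14 represents a monotone choice rule by scores, in the spirit of Roberts [12] and of Mishra and Quadir [10]. Lemmas 22 and 23 use the three-term inequality and the greedy algorithm for valuated matroids and gross substitutes [5, 6, 11]. We prove the versions that we need.

## 3 Preliminaries and Notation

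Let $X$ be a set of $n$ points. An *edge* is an unordered pair of distinct points, and $E$ is the set of edges. A *distance function* $d$ assigns a positive number to each edge. As in [2], the triangle inequality is not required and ties are set aside: an *input* is a pair $(X,d)$ in which all edges have different lengths.

**Definition 1 (Clustering functions [2])** *A clustering function $F$ maps an input $(X,d)$ and a number $1\le k\le n$ to a $k$-clustering $F(X,d,k)$, that is, a partition of $X$ into $k$ nonempty clusters. It must satisfy:*

1. **Representation independence:** *relabeling the points relabels the output in the same way.*
2. **Scale invariance:** *multiplying $d$ by a positive constant does not change the output.*

We usually work with the vector $x=\log d\in\mathbb R^E$ and write $F(x,k)$. Scale invariance then says that adding a constant to $x$ has no effect. We write $SL$ for single linkage, which repeatedly merges the two clusters joined by the shortest between-cluster edge.

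For a clustering $P$, let $|P|$ be the number of clusters and $g(P)$ the greatest common divisor of their sizes. An edge is *inside* $P$ if its ends lie in one cluster, and *outside* $P$ otherwise. The vector $\mathbf 1_P$ is the indicator of the edges inside $P$. If $v$ lies in a cluster with at least two points, $P^v$ is the clustering obtained by making $v$ a singleton cluster. For a forest $T\subseteq E$, the clustering into its connected components is $\langle T\rangle$.

A *bundle* of a clustering $R$ is the set $\beta=A\times B$ of all edges between two of its clusters. Merging $A$ and $B$ gives the clustering $R+\beta$, also written $R+e$ for any $e\in\beta$. We write $x_\beta$ for the restriction of $x$ to $\beta$, $\mathbf 1_\beta$ for the indicator of $\beta$, and $t_+$ for $\max\{t,0\}$.

## 4 Defining Arithmetic Linkage

**Definition 2 (Penalty table)** *A penalty table for $n$ consists of real numbers $\pi(k,m)\ge0$, one for each divisor $m$ of $n$ and each $2\le k\le n/m$, such that:*

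1. *$\pi(k,1)=0$ for all $k$.*
2. *Whenever $k\ge 2$ and divisors $m,m'$ of $n$, possibly equal, satisfy*
$$m+m'+(k-2)\operatorname{lcm}(m,m')<n, \tag{1}$$
*the minimum of $\pi(k,m)$, $\pi(k,m')$ and $\pi(k+1,\gcd(m,m'))$ is attained at least twice.*

The proof of Lemma 5 shows that these three entries exist whenever (1) holds.

**Definition 3 (Arithmetic linkage)** *A clustering function $F$ is an arithmetic linkage function on $n$ points, with table $\pi$, if for all inputs on $n$ points and all $2\le k<n$ we have $F(x,k)=R+\beta$, where $R=F(x,k+1)$ and $\beta$ is a bundle of $R$ minimizing*
$$\min x_\beta+\pi\big(k,g(R+\beta)\big).$$
*We write $F_\pi$ for the function that chooses, among several minimizers, the one containing the shortest edge.*

Here are some examples.

- The zero table gives single linkage. For prime $n$ it is the only table.
- Let $1<m<n$ divide $n$, and let $0\le r_2\le\dots\le r_{n/m}$. Setting $\pi(k,q)=r_k$ when $m\mid q$, and $\pi(k,q)=0$ otherwise, gives a table.
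- For $n=6$, the constraints are $\pi(2,2)\le\pi(3,2)$ and $\pi(2,2)\,\pi(2,3)=0$.

Condition 2 has a simpler form in terms of clusterings.

**Definition 4 (Two-minima property)** *A real function $c$ on the clusterings with at least two clusters has the two-minima property if, for every clustering $R$ and distinct bundles $\beta,\gamma$ of $R$, the minimum of $c(R)$, $c(R+\beta)$ and $c(R+\gamma)$ is attained at least twice.*

Equivalently, for every $R$ with $|R|\ge3$:

- **(M1)** $\min\{c(R),c(R+\beta)\}$ is the same for all bundles $\beta$.
- **(M2)** At most one bundle has $c(R+\beta)>c(R)$.

Thus $c(R+\beta)$ is the same for all bundles, except possibly one for which it is larger.

**Lemma 5** *Condition 2 of Definition 2 holds if and only if $c(P)=\pi(|P|,g(P))$ has the two-minima property.*

**Proof:** Let $R$ be a $(k+1)$-clustering with distinct bundles $\beta,\gamma$. Put $m=g(R+\beta)$, $m'=g(R+\gamma)$ and $L=\operatorname{lcm}(m,m')$. Clearly $g(R)$ divides $m$ and $m'$. All clusters of $R$ but at most one are clusters of $R+\beta$ or of $R+\gamma$, and $\gcd(m,m')$ divides $n$. Hence $g(R)=\gcd(m,m')$.

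We check (1). If $m=m'$, it follows from $n\ge(k+1)m$, so assume $m>m'$. A cluster touched by neither bundle has size at least $L$. If $\beta=A\times B$ and $\gamma=B\times C$, then $|A|\ge m'$, $|C|\ge m$ and $|B|\ge1$, which gives (1). If $\beta=A\times B$ and $\gamma=C\times D$ involve four clusters, then $L$ divides $|A|+|B|$, and $|C|+|D|\ge2m>m+m'$. Again (1) holds.

Conversely, suppose that (1) holds. Let $R$ have $k-2$ clusters of size $L$, a cluster $A$ of size $m'$, a cluster $C$ of size $m$, and a cluster $B$ holding the remaining points. Then $g(R+A\times B)=m$ and $g(R+B\times C)=m'$. So the two conditions concern the same triples of entries. ■

## 5 Properties of Clustering Functions

We recall the properties from [2, 8].

### 5.1 Hierarchical clustering

**Definition 6 (Hierarchical functions)** *$F$ is hierarchical if $F(x,k)$ is always obtained from $F(x,k+1)$ by merging two clusters.*

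### 5.2 Consistency

**Definition 7 (Inner and outer consistency)** *$F$ is inner consistent if shortening edges inside $F(x,k)$ never changes the output for that $k$. It is outer consistent if lengthening edges outside $F(x,k)$ never does.*

A function with both properties is *consistent*: both kinds of change may be made at once. To avoid ties on the way, first shorten the inner edges part of the way, then lengthen the outer edges, and then finish shortening.

### 5.3 Richness

**Definition 8 (Richness)** *$F$ is rich if every $k$-clustering of every $X$ equals $F(X,d,k)$ for some input $(X,d)$. It satisfies extended richness if, in addition, any distinct within-cluster distances can be prescribed.*

### 5.4 Locality

**Definition 9 (Locality)** *$F$ is local if, given the union of any $k'$ clusters of $F(X,d,k)$ and asked for $k'$ clusters, it returns those same clusters.*

Locality is not assumed in the main result.

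## 6 Main result

**Theorem 10** *If a clustering function is hierarchical, inner consistent, outer consistent and rich, then for every $n$ it is an arithmetic linkage function with a unique penalty table. Conversely, for every choice of a table for each $n$, the function $F_\pi$ has these four properties and satisfies extended richness.*

The table determines the function except where two merges in Definition 3 have exactly equal values, which happens on a set of inputs of measure zero. We prove the two directions in separate subsections. Throughout, $X$ is fixed and $n\ge3$, since smaller cases are trivial.

### 6.1 The properties imply that the function is an arithmetic linkage function

**Lemma 11** *A hierarchical, consistent and rich clustering function $F$ is an arithmetic linkage function for some penalty table.*

The proof occupies this subsection. We first show that $F$ chooses merges by comparing scores. We then identify the scores when a singleton cluster is present, and obtain the general case by detaching a point. Euclid's algorithm finishes the argument.

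It is convenient to pass to limits, so that vectors with ties can be used.

**Definition 12 (Availability)** *A clustering $P$ is available at $x\in\mathbb R^E$ if $x$ is a limit of inputs $x^i$ with $F(x^i,|P|)=P$.*

**Lemma 13**

- *(a) The set on which $P$ is available is closed, and availability respects permutations of $X$.*
- *(b) Let $P$ be available at $x$. Suppose that, for some constant $\lambda$, we have $x'-x\le\lambda$ inside $P$ and $x'-x\ge\lambda$ outside $P$. Then $P$ is available at $x'$. If all these inequalities are strict, no other $|P|$-clustering is available at $x'$.*
- *(c) If $R$ is available at $x$ and $|R|\ge2$, then so is $R+\beta$ for some bundle $\beta$.*
- *(d) $P$ is available whenever all entries outside $P$ exceed all entries inside $P$ by a sufficiently large constant.*

**Proof:** Part (a) is immediate. In (b), scale invariance lets us take $\lambda=0$. In the strict case, every input near $x'$ arises from some $x^i$ by shortening inner edges and lengthening outer ones. So $F$ outputs $P$ on all inputs near $x'$. The non-strict case follows by taking limits. For (c), pass to a subsequence on which the next merge is constant. Part (d) follows from richness and (b). ■

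**Lemma 14** *Let $|R|\ge3$. There is a unique family of functions $s_{R,\beta}:\mathbb R^\beta\to\mathbb R$, indexed by the bundles of $R$, such that:*

1. *Each is nondecreasing and satisfies $s_{R,\beta}(u+t)=s_{R,\beta}(u)+t$ for constants $t$. Also, $\min_\beta s_{R,\beta}(0)=0$.*
2. *If $R$ is available at $x$, then $R+\beta$ is available at $x$ exactly when $\beta$ minimizes $s_{R,\beta}(x_\beta)$.*

**Proof:** *Step 1: the entries inside $R$ do not matter.* Let $R$ be available at $x$ and $x'$, which agree outside $R$, and let $R+\beta$ be available at $x$. For $\varepsilon>0$, Lemma 13(b,c) shows that some $R+\gamma$ is available at $x'-\varepsilon\mathbf 1_{R+\beta}$. It remains available at $\min(x,x')-\varepsilon\mathbf 1_{R+\beta}$. Comparing this vector with $x$, the strict case of Lemma 13(b) forces $\gamma=\beta$. Letting $\varepsilon\to0$ shows that $R+\beta$ is available at $x'$.

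For a vector $y$ on the edges outside $R$, extend $y$ by entries low enough that $R$ is available. Let $G(y)$ be the set of bundles $\beta$ for which $R+\beta$ is then available. This set is well defined, and Lemma 13 gives:

- **(G1)** $G(y)\ne\emptyset$, and each set $\{y:\beta\in G(y)\}$ is closed.
- **(G2)** If $\beta\in G(y)$, and $y'-y$ is at most $\lambda$ on $\beta$ and at least $\lambda$ elsewhere, then $\beta\in G(y')$. With strict inequalities, $G(y')=\{\beta\}$.
- **(G3)** $\beta\in G(y-t\mathbf 1_\beta)$ for large $t$.

Let $\tau$ take a constant value $\tau_\beta$ on each bundle $\beta$. Say that $\tau$ *balances* $y$ if $G(y-\tau)$ contains every bundle.

*Step 2: every $y$ can be balanced.* Suppose that $\gamma\notin G(y)$, and let $t^*>0$ be least with $\gamma\in G(y-t^*\mathbf 1_\gamma)$. Take $\beta\in G(y)$, $0\le t<t^*$, $\varepsilon>0$ and $\delta\in G(y-t\mathbf 1_\gamma-\varepsilon\mathbf 1_\beta)$. If $\delta=\gamma$, then (G2) gives $\gamma\in G(y-t\mathbf 1_\gamma)$, a contradiction. So $\delta\ne\gamma$, and (G2) gives $\delta\in G(y-\varepsilon\mathbf 1_\beta)=\{\beta\}$. By (G1), $G(y-t^*\mathbf 1_\gamma)$ contains $G(y)\cup\{\gamma\}$. Repeat until all bundles are included.

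*Step 3: if $\tau$ balances $y$, then $G(y)$ is the set of minimizers of $\tau_\beta$.* The minimizers belong to $G(y)$ by (G2). If another bundle $\delta$ did, then $G(y-\varepsilon\mathbf 1_\delta)=\{\delta\}$. But this vector is balanced by $\tau-\varepsilon\mathbf 1_\delta$, which has the same minimizers as $\tau$ for small $\varepsilon$, a contradiction.

If $\tau'$ also balances $y$, then $\tau-\tau'$ balances $y-\tau'$, and hence is constant. So the differences $\tau_\beta-\tau_\gamma$ are determined by $y$.

*Step 4: $\tau_\beta-\tau_\gamma$ depends only on $y_\beta$ and $y_\gamma$.* Let $y'$ differ from $y$ only on a third bundle $\delta$, and let $\tau'$ balance $y'$. For large $t$, (G2) gives $\beta,\gamma\in G(y'-\tau+t\mathbf 1_\delta)$. By Step 3, $\tau'_\beta-\tau_\beta=\tau'_\gamma-\tau_\gamma$.

*Step 5: the functions.* Let $\tau^0$ balance $0$ and have minimum $0$. By Step 4, the vector equal to $u$ on $\beta$ and $0$ elsewhere is balanced by a vector that agrees with $\tau^0$ off $\beta$. Define $s_{R,\beta}(u)$ to be the value of that vector on $\beta$.

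Let $\tau$ balance an arbitrary $y$. To compute $\tau_\beta-\tau_\gamma$, we may assume that $y$ vanishes on a third bundle $\delta$. Then $\tau_\beta-\tau_\delta=s_{R,\beta}(y_\beta)-\tau^0_\delta$, and likewise for $\gamma$. So the numbers $s_{R,\beta}(y_\beta)$ balance $y$, and Step 3 gives property 2.

The rule for adding constants is immediate. Monotonicity follows by applying (G2) at a vector where all bundles tie. Finally, any family satisfying 1 and 2 balances every $y$. This determines its pairwise differences, and the normalization then determines the family. ■

We call $s_{R,\beta}(x_\beta)$ the *score* of $\beta$ in $R$. By uniqueness, scores respect permutations of $X$. By property 1,
$$s_{R,\beta}(u)\ge\min u. \tag{2}$$

The next lemma uses a singleton cluster as a stand-in for a leaf of a spanning forest.

**Lemma 15** *Let $P$ have a singleton cluster. If $x\ge0$ outside $P$, and each cluster of $P$ is connected by inner edges with $x_e\le0$, then $P$ is available at $x$.*

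**Proof:** We use induction on $n-|P|$. The clustering into singletons is always available. Otherwise, choose a forest $T$ with $\langle T\rangle=P$ on which $x\le0$, and a number $Z\ge\max\{0,\max x\}$. For a vector $y\ge0$ on the edges outside $P$, let $x^y$ equal $0$ on $T$, $Z$ on the other edges inside $P$, and $y$ outside $P$. Put
$$Y=\{y\ge0: P\text{ is available at }x^y\}.$$
By Lemma 13, $Y$ is nonempty, and it suffices to prove that $0\in Y$.

For $f\in T$, let $R_f=\langle T-f\rangle$, and let $\beta_f$ be its bundle containing $f$. By induction, $R_f$ is available at every $x^y$. The score $\theta_f$ of $\beta_f$ does not depend on $y$. So, for each $f$,
$$y\in Y\iff s_{R_f,\gamma}(y_\gamma)\ge\theta_f\ \text{ for all bundles }\gamma\ne\beta_f\text{ of }R_f. \tag{3}$$

Call a set $J$ of edges *separable* if, for all $y,y'\in Y$, the vector equal to $y$ on $J$ and to $y'$ elsewhere lies in $Y$. The bundles in (3) are separable. An intersection of two separable sets is separable, by substituting twice. Any two points of a cluster are separated in some $R_f$, so each single edge outside $P$ is an intersection of such bundles.

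Call an edge outside $P$ *free* if some member of $Y$ vanishes on it. Since single edges are separable, it remains to show that every such edge is free.

By (3), an edge $e$ of a bundle $\gamma\neq\beta_f$ is free exactly when some $u\ge0$ on $\gamma$ has $u_e=0$ and score at least $\theta_f$. Hence, if a permutation $\sigma$ preserves $R_f$ and both $e$ and $\sigma e$ lie outside $P$, then $e$ is free exactly when $\sigma e$ is. In particular, if one edge of $\gamma$ is free, then all are.

Let $\{v\}$ be any singleton cluster of $P$, and let $A$ be any cluster with $|A|\ge2$. Let $a\in A$ be a leaf of $T$, with incident edge $f$. The transposition $\sigma=(a\ v)$ preserves $R_f$. It maps $\beta_f=\{a\}\times(A-a)$ to $\{v\}\times(A-a)$. Copying the entries of $\beta_f$ to the latter bundle gives a nonnegative vector with a zero entry and score $\theta_f$. So all edges of $\{v\}\times(A-a)$ are free. Since $A$ contains at least two leaves, all edges of $\{v\}\times A$ are free.

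Now let $B$ be any third cluster of $P$. Then $\sigma$ exchanges $\{v\}\times B$ and $\{a\}\times B$.

- If $B$ is a singleton, then $\{a\}\times B$ is free by the previous paragraph, and hence so is $\{v\}\times B$.
- If $|B|\ge2$, then $\{v\}\times B$ is free, and hence so is $\{a\}\times B$ for every leaf $a\in A$. The bundle $(A-a)\times B$ contains an edge at another leaf of $A$, so it is free too.

This covers all edges outside $P$. ■

**Lemma 16** *If $|R|\ge3$ and $R+\beta$ has a singleton cluster, then $s_{R,\beta}(u)=\min u$.*

**Proof:** We may assume that $\min u=0$. By Lemma 15, both $R$ and $R+\beta$ are available at the vector equal to $u$ on $\beta$ and $0$ elsewhere. Thus
$$0\le s_{R,\beta}(u)\le s_{R,\gamma}(0)\quad\text{for all }\gamma\ne\beta. \tag{4}$$
It suffices to find $\gamma\ne\beta$ with $s_{R,\gamma}(0)\le s_{R,\beta}(0)$, since the least right-hand side in (4) is then $0$. If $R+\gamma$ has a singleton cluster for some $\gamma\ne\beta$, apply (4) with the roles exchanged.

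Otherwise $R=\{A,B,\{v\}\}$ and $\beta=A\times B$. Put $\alpha=\{v\}\times A$ and $\alpha'=\{v\}\times B$, and assume without loss of generality that $s_{R,\alpha}(0)\le s_{R,\alpha'}(0)$. Let $Q=R+\alpha$. Start with a vector that is $0$ inside $Q$ and a large constant outside, so that $Q$ is available.

For each $a\in A\cup\{v\}$ in turn, set the entries on $\{a\}\times B$ to $0$. The clustering $Q^a$ is a relabeling of $R$, and it is available throughout by Lemma 15. In $Q^a$, the bundle that restores $Q$ has score $s_{R,\alpha}(0)$, and the only score that changes in this step becomes $s_{R,\alpha'}(0)$. So $Q$ stays available. At the end it is available at $0$, which gives $s_{R,\alpha}(0)\le s_{R,\beta}(0)$. ■

**Definition 17 (The penalty of a clustering)** *For $|P|\ge2$, let $c(P)$ be the least $t\ge0$ such that $P$ is available at the vector equal to $0$ inside $P$ and $t$ outside $P$.*

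This number exists by Lemma 13, and it depends only on the cluster sizes. By Lemma 15, it is $0$ if $P$ has a singleton cluster.

**Lemma 18** *If $|P|\ge2$ and $P=P^v+\delta$, then $s_{P^v,\delta}(0)=c(P)$.*

**Proof:** At the vector in Definition 17, $P^v$ is available by Lemma 15. Its bundles other than $\delta$ have score at least $t$ by (2). One of them avoids $v$, and so has score exactly $t$ by Lemma 16. Thus $P$ is available exactly when $s_{P^v,\delta}(0)\le t$. ■

**Lemma 19** *The function $c$ satisfies (M2), and whenever $|R|\ge 3$,*
$$s_{R,\beta}(u)=\min u+\big(c(R+\beta)-c(R)\big)_+.$$

**Proof:** Write $p_\beta=(c(R+\beta)-c(R))_+$. Let $\beta\ne\gamma$ be bundles of $R$, and let $u\in\mathbb R^\beta$ and $z\in\mathbb R^\gamma$ have minimum $0$. We claim that
$$\big(s_{R,\beta}(u)-s_{R,\gamma}(z)\big)_+=p_\beta. \tag{5}$$
Put $P=R+\beta$. If $P$ has a singleton cluster, both sides are $0$ by Lemma 16 and (2).

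Otherwise, choose $e\in\gamma$ with $z_e=0$, and a cluster $C$ of $R$ not touched by $\beta$. As $|C|\ge2$, some $v\in C$ is not an end of $e$. Let $\delta=\{v\}\times(C-v)$, so that $R^v+\delta=R$ and $R^v+\beta=P^v$.

For $t\ge0$, let $x$ equal $u$ on $\beta$, $z+t$ on $\gamma$, and $-c(R)$ on $\delta$. Let it be very large on the other edges outside $R^v$, and so low inside $R^v$ that $R^v$ is available. In $R^v$, the bundles $\beta$ and $\delta$ have score $0$ by Lemmas 16 and 18, and all other scores are nonnegative. Hence both $R$ and $P^v$ are available at $x$. We can therefore test the availability of $P$ in two ways.

- Using $R$: $P$ is available exactly when $s_{R,\beta}(u)-s_{R,\gamma}(z)\le t$.
- Using $P^v$: the bundle $\delta$ has score $c(P)-c(R)$. All other scores are at least $t$, and the bundle containing $e$ has score exactly $t$ because it avoids $v$. So $P$ is available exactly when $c(P)-c(R)\le t$.

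These conditions agree for all $t\ge0$, which proves (5).

Now apply (5) in both orders. It shows that $p_\beta$ and $p_\gamma$ are not both positive, which is (M2), and that $s_{R,\beta}(u)-s_{R,\gamma}(z)=p_\beta-p_\gamma$. So $s_{R,\beta}(u)-p_\beta$ is one constant for all $\beta$ and all $u$ with minimum $0$. Since $\min_\beta s_{R,\beta}(0)=0=\min_\beta p_\beta$, that constant is $0$. ■

**Lemma 20** *The function $c$ satisfies (M1), and hence has the two-minima property.*

**Proof:** Let $\beta\ne\gamma$ be bundles of $R$. We may assume that $c(R)>0$, so $R$ has no singleton cluster. Choose a point $v$, write $R=R^v+\delta$, and choose edges $e\in\beta$ and $f\in\gamma$ that avoid $v$.

For $0\le t\le c(R)$, let $x$ equal $0$ on $e$ and $f$, and $-t$ on $\delta$. Let it be very large on the other edges outside $R^v$, and so low inside $R^v$ that $R^v$ is available. In $R^v$, the bundles of $e$ and $f$ have score $0$, and $\delta$ has score $c(R)-t\ge0$. So $R^v+e$ and $R^v+f$ are both available.

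In $R^v+e$, the bundle of $f$ has score $0$. The bundle containing $\delta$ produces $R+\beta$, so by Lemma 19 its score is $c(R+\beta)-t$. Any other score is very large. Hence $R^v+e+f$ is available exactly when $t\le c(R+\beta)$. By the same argument in $R^v+f$, it is available exactly when $t\le c(R+\gamma)$. These conditions agree for all $t\in[0,c(R)]$, which is (M1). ■

**Lemma 21** *The number $c(P)$ depends only on $|P|$ and $g(P)$, and it is $0$ when $g(P)=1$.*

**Proof:** Fix a divisor $m<n$ of $n$. Let $\mathcal D_k$ be the set of $k$-clusterings whose cluster sizes are all divisible by $m$, and let $\mu_k$ be the minimum of $c$ on $\mathcal D_k$. We show by downward induction on $k$ that $c(P)=\mu_k$ whenever $|P|=k$ and $g(P)=m$. For $k=n/m$ this holds because all members of $\mathcal D_k$ have the same cluster sizes.

Let $2\le k<n/m$, and put $t=\mu_{k+1}$. Every $R\in\mathcal D_{k+1}$ has $c(R)\ge t$, so by (M1) the number $\min\{t,c(R+\beta)\}$ does not depend on $\beta$. Thus, for $P\in\mathcal D_k$, the number $\min\{t,c(P)\}$ is unchanged when $m$ points are moved from a cluster of size greater than $m$ to another cluster. Such moves lead from any member of $\mathcal D_k$ to one with $k-1$ clusters of size $m$. Hence $\min\{t,c\}$ is constant on $\mathcal D_k$.

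Now let $|P|=k$ and $g(P)=m$. Since $k<n/m$, there are clusters $A,B$ with $|A|>|B|$. Take one step of Euclid's algorithm: split $A$ into $A_1$ and $A_2$ with $|A_2|=|B|$. The resulting clustering $R$ has $g(R)=m$, so $c(R)=t$ by induction. Merging $A_1$ with $A_2$ and merging $A_1$ with $B$ both give the cluster sizes of $P$. By (M2), $c(P)\le t$. Therefore
$$c(P)=\min\{t,c(P')\}\le c(P')\quad\text{for all }P'\in\mathcal D_k,$$
and $c(P)=\mu_k$.

This also shows that $\mu_k\le\mu_{k+1}$. For $m=1$ we have $\mu_n=0$, which gives the last assertion. ■

We can now write $c(P)=\pi(|P|,g(P))$. By Lemmas 5, 20 and 21, $\pi$ is a penalty table. On an input $x$, both $R=F(x,k+1)$ and $F(x,k)=R+\beta$ are available. So, for $k\ge 2$, the bundle $\beta$ minimizes the score, which by Lemma 19 equals
$$\min x_\beta+c(R+\beta)-\min\{c(R),c(R+\beta)\}.$$
By (M1), the last term does not depend on $\beta$. This proves Lemma 11. ■

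### 6.2 Every penalty table gives a hierarchical, consistent and rich function

Fix a table $\pi$, and now let $c(P)=\pi(|P|,g(P))$. By Lemma 5, $c$ has the two-minima property. Given $x$, define the weight of a set $T$ of at most $n-2$ edges by
$$w(T)=c(\langle T\rangle)+\sum_{e\in T}x_e$$
if $T$ is a forest, and by $w(T)=\infty$ otherwise.

**Lemma 22** *Let $e,f,h$ be distinct edges not in $S$, such that $S+e+f$ and $S+h$ are forests with at most $n-2$ edges. Then*
$$w(S+e+f)+w(S+h)\ge\min\{w(S+e+h)+w(S+f),\ w(S+f+h)+w(S+e)\}.$$

**Proof:** The entries of $x$ contribute equally to the three sums. Put $Q=\langle S\rangle$, and write $c_e=c(Q+e)$, $c_{ef}=c(Q+e+f)$, and so on. If $h$ lies in the same bundle of $Q$ as $e$ or $f$, one sum on the right equals the left side.

Otherwise the three bundles are distinct, all six sets are forests, and we must show that
$$c_{ef}+c_h\ge\min\{c_{eh}+c_f,\ c_{fh}+c_e\}.$$
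Assume by symmetry that $c_e\le c_f$. The minimum of $c_e,c_f,c_h$ is attained twice, so $c_h\ge c_e$. We are therefore done if $c_{ef}\ge c_{fh}$. This includes the case in which the three bundles form a triangle.

In the remaining case, $S+e+f+h$ is a forest and $c_{ef}<c_{fh}$. The two-minima property at $Q+f$ gives $c_{ef}=c_f$, so we are done if $c_h\ge c_{eh}$. If $c_h<c_{eh}$, the same property at $Q+h$ gives $c_h=c_{fh}$. Then $c_{ef}+c_h=c_f+c_{fh}\ge c_e+c_{fh}$. ■

Call $x$ *generic* if all forests with at most $n-2$ edges have different weights. This excludes finitely many hyperplanes. For generic $x$, let $T_0=\emptyset$, and obtain $T_j$ from $T_{j-1}$ by adding the edge that gives the least weight. By Definition 3, $F_\pi(x,n-j)=\langle T_j\rangle$. Call a forest *locally optimal* if replacing one of its edges by another edge never lowers its weight.

**Lemma 23** *For generic $x$ and $j\le n-2$, the forest $T_j$ is the only locally optimal forest with $j$ edges. In particular, it is the lightest one.*

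**Proof:** We use induction on $j$, the case $j=0$ being trivial. Let $T$ be locally optimal with $j\ge1$ edges, and choose $f\in T$ minimizing $w(T-f)$.

Suppose that $T-f$ is not locally optimal. Then $w(S+h)<w(T-f)$ for some $S=T-e-f$ and some edge $h\notin T-f$, and $h\ne f$ by the choice of $f$. The left side in Lemma 22 is less than $w(T)+w(T-f)$. Both sums on the right are at least $w(T)+w(T-f)$, by local optimality and the choice of $f$. This is a contradiction.

Hence $T-f=T_{j-1}$, and local optimality gives $T=T_j$. Finally, the lightest forest with $j$ edges is locally optimal. ■

**Lemma 24** *$F_\pi$ is a hierarchical, consistent clustering function that satisfies extended richness.*

**Proof:** By construction, $F_\pi$ is representation independent, scale invariant and hierarchical. If the entries outside $P$ exceed those inside $P$ by more than every penalty, then $F_\pi$ merges inside $P$ until it reaches $P$. This gives extended richness.

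For consistency, let $P=F_\pi(x,k)$ with $k\ge2$. Let the input $x'$ arise by lowering entries inside $P$ and raising entries outside it. For small $\varepsilon>0$, the runs on $(1+\varepsilon)x$ and $(1+\varepsilon)x'$ meet no ties, and by the tie-breaking rule they make the same merges as the runs on $x$ and $x'$. This remains true after adding a common small vector to both. Choose that vector so that every vector taking each coordinate from one or the other is generic. Changing one coordinate at a time, we may thus assume that $x$ and $x'$ are generic and differ on one edge $h$.

Let $T$ be the lightest forest with $n-k$ edges at $x$, so that $\langle T\rangle=P$. If $T$ is still lightest at $x'$, we are done by Lemma 23. This is so if $h$ is outside $P$ or $h\in T$.

Otherwise $h$ is inside $P$ and $h\notin T$. Lower $x_h$ continuously to $x'_h$. The forests with $n-k$ edges that contain $h$ have distinct weights, which decrease at the same rate, while the other weights stay fixed. Let $T'$ be the lightest of the forests containing $h$. It is the first to overtake $T$, and it is the lightest forest at $x'$.

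Just after the overtaking, the vector is generic and $T'$ is the only forest of its size lighter than $T$. By Lemma 23, $T$ is then not locally optimal, so $T'=T-f+h$ for some $f\in T$. All $n-k$ edges of the forest $T'$ are inside $P$. Hence $\langle T'\rangle=P$. ■

**Theorem 10 restated** *A hierarchical, inner-consistent, outer-consistent and rich clustering function is an arithmetic linkage function with a unique table for each $n$. Every choice of tables occurs, through $F_\pi$, which also satisfies extended richness.*

**Proof:** After Lemmas 11 and 24, only uniqueness remains. Let $F$ have table $\pi$, and consider an entry $\pi(k,m)$ with $m\ge2$. Let $P$ be a $k$-clustering with $k-1$ clusters of size $m$, so that $g(P)=m$. Choose a point $v$, an edge $e$ at $v$ inside $P$, and an edge $f$ outside $P$ that avoids $v$.

Take an input that is very low inside $P^v$, has $x_e=0$ and $x_f=t\ne0$, and is very large elsewhere. Then $F(x,k+1)=P^v$. The next output is $P$ if $t>\pi(k,m)$, and $P^v+f$ if $t<\pi(k,m)$. So $F$ determines $\pi(k,m)$. ■

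## 7 Consequences and Corresponding Characterizations

In this section, $F$ is hierarchical, consistent and rich, and $\pi$ is its table.

### 7.1 Characterizations of single linkage

**Theorem 25** *If the cluster sizes of $SL(X,d,k)$ have greatest common divisor $1$, then $F(X,d,k)=SL(X,d,k)$. On $n\ge2$ points, single linkage is the only hierarchical, consistent and rich clustering function if $n$ is prime, and there are at least continuum many if $n$ is composite.*

**Proof:** If $g(P)=1$, then $g(R)=1$ for every refinement $R$ of $P$. So each merge that single linkage makes on the way to $P$ has penalty $0$, and is the unique minimizer in Definition 3. For prime $n$, every clustering with at least two clusters has $g=1$. For composite $n$, the second example in Section 4 gives a continuum of tables, and different tables give different functions. ■

**Theorem 26** *If $F$ is local, then $F=SL$. In particular, single linkage is the only inner-consistent linkage-based clustering function.*

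**Proof:** Given $(X,d)$, add a point $v$ whose distances are distinct and larger than all others. The single linkage $(k+1)$-clustering of the new input is $SL(X,d,k)\cup\{\{v\}\}$. It has a singleton cluster, so $F$ outputs it by Theorem 25. Locality then gives $F(X,d,k)=SL(X,d,k)$.

The second claim follows because linkage-based functions are hierarchical, local and outer consistent, and satisfy extended richness [2, Lemmas 24–27]. ■

### 7.2 Spanning forests

**Theorem 27** *For every input and every $k\ge2$, the clustering $F(X,d,k)$ minimizes*
$$\pi(k,g(P))+\min_{T:\langle T\rangle=P}\ \sum_{e\in T}\log d(e)$$
*over all $k$-clusterings $P$, where $T$ ranges over forests.*

**Proof:** For generic inputs this is Lemma 23. By consistency, any input is a limit of generic inputs with the same $k$-clustering, and the objective is continuous. ■

Finally, even large penalties keep $F$ close to single linkage.

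**Theorem 28** *Every merge made by $F$ joins two clusters along an edge of the minimum spanning tree. For $k\ge2$, the clustering $F(X,d,k)$ is obtained from $SL(X,d,k-1)$ by splitting one cluster.*

**Proof:** At a clustering $R$, all bundles have the same penalty, except possibly one bundle $\beta$ with a larger penalty. So the shortest edge of the chosen bundle is either the shortest edge outside $R$, or the shortest such edge not in $\beta$. In both cases it is the shortest edge leaving some cluster, so it belongs to the minimum spanning tree.

For the second claim we use downward induction on $k$, the case $k=n$ being trivial. By induction, $R=F(x,k+1)$ refines $SL(x,k)$, and hence refines $Q=SL(x,k-1)$. The clusters of $Q$ are connected by edges shorter than every edge outside $Q$. Since $|R|=|Q|+2$, at least two bundles of $R$ contain such edges, and one of them is not $\beta$. So the next merge takes place inside $Q$. ■

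## 8 Conclusions

Exchanging locality for inner consistency in the characterization of linkage-based clustering leaves a class with finitely many parameters for each number of points, up to tie-breaking. Its members can depart from single linkage only by postponing clusterings whose cluster sizes share a divisor.

For a user, this means that nested, consistent and rich outputs offer very little protection from the chaining behavior of single linkage. As soon as single linkage isolates a point in its $k$-clustering, every function with these properties returns that entire clustering. A user who wants different behavior must give up one of the assumptions.

## References

[1] M. Ackerman and S. Ben-David. A Characterization of Linkage-Based Hierarchical Clustering. JMLR 17(231), 2016.

[2] M. Ackerman, S. Ben-David and D. Loker. Characterization of Linkage-based Clustering. COLT, 2010.

[3] R. Bosagh Zadeh and S. Ben-David. A Uniqueness Theorem for Clustering. UAI, 2009.

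[4] G. Carlsson and F. Mémoli. Characterization, Stability and Convergence of Hierarchical Clustering Methods. JMLR 11, 2010.

[5] A. Dress and W. Terhalle. Well-Layered Maps: A Class of Greedily Optimizable Set Functions. Applied Mathematics Letters 8, 1995.

[6] A. Dress and W. Wenzel. Valuated Matroids. Advances in Mathematics 93, 1992.

[7] N. Jardine and R. Sibson. Mathematical Taxonomy. Wiley, 1971.

[8] J. Kleinberg. An Impossibility Theorem for Clustering. NIPS, 2002.

[9] D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran. Hierarchical Clustering Can Jointly Satisfy Richness, Consistency, and Scale Invariance. arXiv:2609.11173, 2026.

[10] D. Mishra and A. Quadir. Non-bossy Single Object Auctions. Economic Theory Bulletin 2, 2014.

[11] H. Reijnierse, A. van Gellekom and J. Potters. Verifying Gross Substitutability. Economic Theory 20, 2002.

[12] K. Roberts. The Characterization of Implementable Choice Rules. In Aggregation and Revelation of Preferences, North-Holland, 1979.

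## 9 Appendix: the four properties are independent

**Theorem 29** *For each of the four properties assumed in Theorem 10, some clustering function fails it and satisfies the other three.*

**Proof:** *Inner consistency.* Complete linkage is linkage-based and differs from single linkage. So it has the other three properties by [2], and it is not inner consistent by Theorem 26.

*Being hierarchical.* Output the $k$-clustering that minimizes the sum of $d(e)^p$ over its inner edges for all sufficiently large $p$. This function is rich. It is consistent, because a permitted change lowers the cost of the output at least as much as that of any other clustering. On the points $0,3,5,9$ of the line, its 3-clustering contains $\{3,5\}$, while its 2-clustering is $\{0,3\},\{5,9\}$.

*Richness.* Follow single linkage except when $n=5$ and $k=2$. There, start from $R=SL(x,3)$ and merge along the shortest edge that produces clusters of sizes $4$ and $1$. Call the result $Q=R+\beta$. This function is hierarchical and is not rich.

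After a change permitted by consistency, the two edges that single linkage used to form $R$ are still shorter than all edges outside $Q$. If both are shorter than every edge of $\beta$, then $R$ and the choice of $\beta$ are unchanged. Otherwise $Q$ is the new single linkage 2-clustering, and it is output for that reason.

*Outer consistency.* Follow single linkage except when $n=6$, $k=3$ and $P=SL(x,3)$ consists of three pairs. Let $h$ be the greatest length inside $P$, and let $\ell_1<\ell_2<\ell_3$ be the shortest lengths in its three bundles. Output $P$ if $\ell_1/h\ge\ell_3/\ell_2$. Otherwise output $Q=SL(x,4)+e$, where $e$ has length $\ell_1$. Both choices refine $SL(x,2)$, so the function is hierarchical. It is also rich.

Shortening edges inside $P$ preserves the inequality. Shortening edges inside $Q$ has one of two effects. Either $\ell_1$ stays above $h$ and $h,\ell_2,\ell_3$ are unchanged, or $Q$ becomes the single linkage 3-clustering. In both cases $Q$ is output again, so the function is inner consistent. Increasing $\ell_3$ can turn $P$ into $Q$, so it is not outer consistent. ■
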